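\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newcommand{\pr}[1]{\mathbb{P}\!\left( #1 \right)}
\newcommand{\PP}{\mathsf{PP}}
\newcommand{\APP}{\mathsf{APP}}
\newcommand{\GapP}{\mathsf{GapP}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}

\begin{document}

\title{Two Missing Values Keep First-Order Bayesian Network Specifications
from Capturing Coherent $\PP$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\section{Introduction}

This note determines which decisions about incomplete data can be made by a
Bayesian network specified in first-order logic. Cozman \cite{Cozman2016} states
that such specifications capture the class $\PP$, with partial interpretations
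as inputs; the theory is developed further by Cozman and Mau\'a
\cite{CM2018,CM2019}. When a missing value is distinguished from a false one,
that statement needs a further hypothesis. A network that accepts both ways of
filling in a missing value must also accept when the value stays missing, and a
Turing machine is under no such obligation.

Say then that a decision rule is {\em coherent} if, for each domain size, it is
produced by some probability distribution, however complicated. Is every coherent
rule in $\PP$ produced by a first-order specification? We show that the answer is
yes if no input predicate has arity above one. For every other vocabulary it
depends on how many values may be missing. With none, the answer is yes. With one,
it is yes if and only if $\PSPACE$ collapses to the subclass $\APP$ of $\PP$.
With two or more it is no, unconditionally. The counterexample comes from a
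coherent rule that a finite automaton can follow, but that takes exponentially
many bits to write down as a Bayesian network with rational tables.

Section~\ref{section:Background} recalls the facts about counting that we use,
Section~\ref{section:Rules} introduces definable and coherent rules, and
Section~\ref{section:Main} states and proves the classification.

\section{Background}\label{section:Background}

A {\em vocabulary} $\sigma$ is a finite non-empty set of predicates. It is
{\em monadic} if all arities are at most one. Domains are the sets
$[n]=\{1,\dots,n\}$ with $n\geq 1$, and $\mathsf{FFFO}$ stands for function-free
first-order logic with equality.

An {\em evidence piece} $\bE$ on $[n]$ gives each grounding of each predicate of
$\sigma$ one of the values $0$ (false), $1$ (true) and $*$ (missing). A
{\em structure} is an evidence piece without stars. A {\em completion} of $\bE$ is
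a structure obtained by replacing each star with $0$ or $1$. Two evidence pieces
are {\em isomorphic} if a permutation of the domain takes one to the other,
preserving all three values. (The definition in \cite{Cozman2016} mentions only
the value true; we return to this at the end.) Structures and evidence pieces are
encoded as in \cite{Cozman2016}: first $n$ in unary, then the values of the
groundings in lexicographic order. So two structures have encodings of equal
length exactly when they have the same domain. A function on structures is
regarded as a function on strings that vanishes on strings encoding no structure.

A function is in $\#\mathsf{P}$ if it counts the accepting paths of a
nondeterministic polynomial-time machine, and in $\GapP$ if it is the difference
of two such functions. The class $\GapP$ contains the integer functions computable
in polynomial time. It is closed under subtraction, under polynomial-time
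transformations of the argument, under uniform sums of exponentially many terms,
and under uniform products of polynomially many factors \cite{FFK}. Its functions
have polynomially many bits and can be computed in polynomial space. A language
is in $\PP$ if and only if it has the form $\{x: g(x)>0\}$ with $g\in\GapP$
\cite{FFK}.

Counting is tied to logic by a theorem of Saluja, Subrahmanyam and Thakur
\cite{Saluja95}. (They also count values of free variables, which can be replaced
by unary predicates that hold of a single element.)

\begin{Theorem}\label{theorem:Saluja}
For each $f\in\#\mathsf{P}$ and each vocabulary $\sigma$ there is a sentence
$\phi$ of $\mathsf{FFFO}$, over $\sigma$, a binary predicate $<$ and some auxiliary
predicates, with the following property. For every structure $X$ and every linear
order $<$ of its domain, the number of interpretations of the auxiliary predicates
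that satisfy $\phi$ is the value of $f$ on the encoding of $X$ with respect to $<$.
\end{Theorem}

We also need the rational approximations of Beigel, Reingold and Spielman
\cite{BRS}, in the form recorded in \cite[Appendix D]{MN}. Write $\chi_L$ for the
characteristic function of a language $L$.

\begin{Theorem}\label{theorem:BRS}
For each $L\in\PP$ and each polynomial $q$ there are $f,d\in\GapP$ such that, for
all $x$, we have $d(x)>0$, $f(x)/d(x)\in[0,1]$ and
$|f(x)/d(x)-\chi_L(x)|\leq 2^{-q(|x|)}$.
\end{Theorem}

Here the denominator varies with $x$, which prevents us from adding exponentially
many of these fractions. Call an integer function $F$ {\em approximable} if for
each polynomial $q$ there are $f,d\in\GapP$ such that, for all $x$,
\[
d(1^{|x|})>0 \qquad\mbox{and}\qquad
\left|\frac{f(x)}{d(1^{|x|})}-F(x)\right|\leq 2^{-q(|x|)}.
\]
Li's class $\APP$ \cite{Li,MN} consists of the languages $L$ for which $\chi_L$ is
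approximable. The usual definition also asks that the fraction lie in $[0,1]$.
This changes nothing: an approximation $t$ with error $\epsilon=2^{-q(|x|)}$ can be
replaced by $(t+\epsilon)/(1+2\epsilon)$, whose error is at most $2\epsilon$.
We have $\APP\subseteq\PP\subseteq\PSPACE$, so the equality $\APP=\PSPACE$ would
imply $\PP=\PSPACE$ and collapse the counting hierarchy.

\section{Definable rules and coherent rules}\label{section:Rules}

Fix a vocabulary $\sigma$. For $k\in\{0,1,2,\dots,\infty\}$, let $\cE_k$ be the set
of evidence pieces with at most $k$ stars. A {\em $k$-rule} is a subset $\cS$ of
$\cE_k$ that is closed under isomorphism. It {\em accepts} its members,
{\em rejects} the other members of $\cE_k$, and says nothing about pieces outside
$\cE_k$.

\subsection{Definable rules}

We follow \cite{Cozman2016}. A {\em first-order Bayesian network specification} is
a finite acyclic directed graph whose nodes are predicates, among them those of
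$\sigma$. Each root carries a probability, which we take to be rational as in
\cite{CM2016}. Every other node carries a definition in $\mathsf{FFFO}$ in terms of
its parents. On a given domain, the groundings of the roots are drawn independently
with their probabilities, and the definitions then fix all other groundings. The
predicates of $\sigma$ need not be roots. We write $\mathcal{B}(\mathsf{FFFO})$ for
the set of these specifications.

Some predicates outside $\sigma$ are designated as {\em conditioned} and some as
{\em conditioning}. Let $\bA$ and $\bB$ be the events that all groundings of the
former and of the latter, respectively, are true. The specification accepts $\bE$
when $\pr{\bA|\bB,\bE}$ is defined and exceeds $1/2$; that is, when
\begin{equation}\label{equation:Accept}
\pr{\bA,\bB,\bE}-\pr{\neg\bA,\bB,\bE}>0.
\end{equation}
A $k$-rule $\cS$ is {\em definable} if some specification accepts, among the
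members of $\cE_k$, exactly those of $\cS$.

\subsection{Coherent rules}

A $k$-rule $\cS$ is {\em coherent} if for each $n$ there is a joint distribution of
a structure on $[n]$ and an event $\bA$ such that a piece $\bE\in\cE_k$ on $[n]$ is
in $\cS$ exactly when $\pr{\bA|\bE}$ is defined and exceeds $1/2$. Nothing is asked
about how these distributions are described, or how they vary with $n$.

For a real function $g$ on structures, write $g(\bE)$ for the sum of $g(X)$ over
the completions $X$ of $\bE$. Say that $g$ is a {\em score} for $\cS$ if
\[
\bE\in\cS \iff g(\bE)>0 \qquad\mbox{for all } \bE\in\cE_k.
\]
The score is {\em strict} if $g(\bE)\neq 0$ throughout $\cE_k$, and
{\em invariant} if it takes equal values on isomorphic structures.

\begin{Lemma}\label{lemma:Score}
A rule is coherent if and only if it has a score, and then it has a strict
invariant score.
\end{Lemma}
\begin{proof}
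A distribution yields the score $g(X)=\pr{\bA,X}-\pr{\neg\bA,X}$. A score yields a
distribution if we give $(\bA,X)$ the weight $1+\max(g(X),0)$, give $(\neg\bA,X)$
the weight $1+\max(-g(X),0)$, and normalize. There are finitely many pieces on
$[n]$, so subtracting a small enough positive constant, depending on $n$, makes a
score strict. Summing it over all permutations of $[n]$ makes it invariant. The sum
is still a strict score because the rule is closed under isomorphism.
\end{proof}

For example, take the $\infty$-rule that accepts exactly the pieces without stars.
It is in $\mathsf{P}$. A score for it would be positive on every structure and hence
on every piece. So it is not coherent, and by Expression~(\ref{equation:Accept})
it is not definable.

We will often use one consequence of the definition. Suppose a piece has a single
star, and a rule accepts one of its two completions and rejects the other. Call
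the completion that is classified like the piece the {\em winner}, and the other
one the {\em loser}. Then every score satisfies
\begin{equation}\label{equation:Winner}
|g(\mbox{loser})|\leq|g(\mbox{winner})|,
\quad\mbox{with strict inequality if the winner is accepted.}
\end{equation}
Indeed, when $a>0\geq b$, we have $a+b>0$ if and only if $|a|>|b|$.

Treating the existence of a probability as a system of linear inequalities is
classical \cite{Scott}. In machine learning, Khosravi et al.\ \cite{Khosravi} look
for a distribution that agrees with a given classifier on complete inputs, and use
it to classify incomplete ones. In our problem the decisions on incomplete inputs
are prescribed as well.

\section{When $\mathcal{B}(\mathsf{FFFO})$ captures coherent $\PP$}
\label{section:Main}

We can now state the classification.

\begin{Theorem}\label{theorem:Main}
Fix a vocabulary $\sigma$ and $k\in\{0,1,2,\dots,\infty\}$. Every definable $k$-rule
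is coherent and in $\PP$. The converse holds if and only if at least one of the
following is true:
\begin{enumerate}
\item $k=0$;
\item $\sigma$ is monadic;
\item $k=1$ and $\APP=\PSPACE$.
\end{enumerate}
In all other cases there is a coherent $\infty$-rule in $\mathsf{P}$ whose
restriction to $\cE_k$ is not definable.
\end{Theorem}

The case $k=0$ is Cozman's theorem for complete interpretations \cite{Cozman2016}.
We first describe the definable rules exactly, and then treat monadic vocabularies,
two missing values, and one missing value.

\subsection{The definable rules are those with a score in $\GapP$}

\begin{Theorem}\label{theorem:Exact}
A $k$-rule is definable if and only if it has a score in $\GapP$.
\end{Theorem}
\begin{proof}
Suppose a specification defines the rule. Let $D$ be a common denominator of its
probabilities, and let $N$ be the number of root groundings on $[n]$, a polynomial
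in $n$. By Expression~(\ref{equation:Accept}),
\[
g(X)=D^N\bigl(\pr{\bA,\bB,X}-\pr{\neg\bA,\bB,X}\bigr)
\]
is a score. It is a sum, over the interpretations $\omega$ of the roots, of integers
equal to $0$ or $\pm D^N\pr{\omega}$. Each term is computable in polynomial time,
since the definitions are fixed first-order formulas. So $g\in\GapP$.

Conversely, let $g=f_+-f_-$ be a score for $\cS$, with $f_+,f_-\in\#\mathsf{P}$.
Take sentences $\phi_+,\phi_-$ from Theorem~\ref{theorem:Saluja}. We may suppose
they have the same auxiliary predicates, by letting each say that the predicates it
does not need are empty. As in \cite{Cozman2016}, we obtain a linear order by
conditioning. The roots are the predicates of $\sigma$, the auxiliary predicates,
$<$, and two predicates $c,c'$ of arity zero, all with probability $1/2$. The
conditioned predicate $A$ and the conditioning predicate $B$ are defined by
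\[
A\Leftrightarrow c,\qquad
B\Leftrightarrow \mbox{``$<$ is a linear order''}\wedge
\bigl(c'\vee(c\wedge\phi_+)\vee(\neg c\wedge\phi_-)\bigr).
\]
The interpretations in which $c'$ is true ensure $\pr{B,\bE}>0$, and they cancel in
pairs in Expression~(\ref{equation:Accept}) when $c$ is flipped. With $N$ again the
number of root groundings, the others give
\[
\pr{A,B,\bE}-\pr{\neg A,B,\bE}=2^{-N}\sum_{<}g(\bE^{<}).
\]
The sum runs over the linear orders of $[n]$, and $\bE^{<}$ is the isomorphic copy
of $\bE$ in which each element is renamed by its position in $<$. If $\bE\in\cS$,
every term is positive. If $\bE\in\cE_k\setminus\cS$, no term is.
\end{proof}

If $g\in\GapP$, then $\bE\mapsto g(\bE)$ is in $\GapP$ as well. So every definable
rule is coherent and in $\PP$. A $0$-rule in $\PP$ has a score in $\GapP$ by the
description of $\PP$ in Section~\ref{section:Background}, which settles $k=0$.
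For larger $k$ we build scores with the next two lemmas.

\begin{Lemma}\label{lemma:Approximable}
A rule with a strict, integer-valued, approximable score is definable.
\end{Lemma}
\begin{proof}
Let $g$ be the score, and let structures on $[n]$ have encodings of length $\ell$.
Approximate $g(X)$ by $f(X)/d(1^\ell)$ within $2^{-\ell-1}$. A piece has at most
$2^\ell$ completions, so $|f(\bE)/d(1^\ell)-g(\bE)|\leq 1/2$. As $|g(\bE)|\geq1$ on
$\cE_k$, the function $f\in\GapP$ is also a score. Apply Theorem~\ref{theorem:Exact}.
\end{proof}

\begin{Lemma}\label{lemma:Select}
Let $F\in\GapP$, let $p$ be a polynomial, let $z$ map each string $x$ to a string
of length $p(|x|)$, and let $L_z=\{x01^i : \mbox{the $i$th bit of $z(x)$ is $1$}\}$.
Suppose either that $L_z\in\APP$, or that $L_z\in\PP$ and $z(x)$ depends only on
$|x|$. Then $x\mapsto F(x,z(x))$ is approximable.
\end{Lemma}
\begin{proof}
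Write $n=|x|$ and $p=p(n)$, and let $q$ be a polynomial. In both cases there are
$f_i(x)$ and $d_i(1^n)>0$, in $\GapP$ uniformly in $i$, whose ratio lies in $[0,1]$
and within $2^{-q(n)}$ of the $i$th bit of $z(x)$. In the first case, apply the
definition of $\APP$ to $x01^i$. In the second, apply Theorem~\ref{theorem:BRS} to
$1^n01^i$. Put
\[
f(x)=\sum_{y\in\{0,1\}^p}F(x,y)\prod_{i:\,y_i=1}f_i(x)
\prod_{i:\,y_i=0}\bigl(d_i(1^n)-f_i(x)\bigr),
\qquad d(1^n)=\prod_{i=1}^p d_i(1^n).
\]
Both functions are in $\GapP$. Their ratio is the expectation of $F(x,Y)$, where
$Y$ has independent bits with means $f_i(x)/d_i(1^n)$. We have $Y\neq z(x)$ with
probability at most $p2^{-q(n)}$. Let $s$ be a polynomial with
$|F(x,y)|\leq2^{s(n)}$. The error is at most $p2^{s(n)+1-q(n)}$, and $q$ is arbitrary.
\end{proof}

\subsection{Monadic vocabularies}

\begin{Theorem}\label{theorem:Monadic}
If $\sigma$ is monadic, every coherent $k$-rule in $\PP$ is definable.
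\end{Theorem}
\begin{proof}
Let $\cS$ be the rule, and let $\sigma$ have $a$ unary predicates. The isomorphism
type $t$ of a piece on $[n]$ consists of the values of the predicates of arity zero
and of the number $t_\pi$ of elements showing each pattern $\pi\in\{0,1,*\}^a$. So
there are polynomially many types. For a type $s$ of structures, let $C(t,s)$ be the
number of completions of type $s$ of a piece of type $t$. It is zero if $s$ and $t$
conflict on a predicate of arity zero. Otherwise it is the coefficient of
$\prod_b\xi_b^{s_b}$ in
\[
\prod_{\pi}\Bigl(\sum_{b\in\{0,1\}^a \text{ completing }\pi}\xi_b\Bigr)^{t_\pi}.
\]
This polynomial has degree $n$ in a fixed number of variables, so $C(t,s)$ is
computable in polynomial time.

Let $z$ list, for each type $t$ in $\cE_k$ on $[n]$, whether $\cS$ accepts it; pad
the list with zeros to a polynomial length. It depends only on $n$, and $L_z\in\PP$.
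Given $z$, form the linear system
\[
\sum_s C(t,s)y_s\geq1 \quad(t\mbox{ accepted}),\qquad
\sum_s C(t,s)y_s\leq-1 \quad(t\mbox{ rejected}).
\]
A large multiple of a strict invariant score solves it. Linear programming finds a
rational solution in polynomial time \cite{Schrijver}, and clearing denominators
gives an integer solution $y$. Let $F(X,z)$ be the entry of $y$ at the type of $X$,
and let it be $0$ for lists $z$ whose system has no solution. Then $F$ is computable
in polynomial time, and for the correct list it is a strict integer score for $\cS$.
Lemmas~\ref{lemma:Select} and \ref{lemma:Approximable} finish the proof.
\end{proof}

\subsection{From words to evidence}

Assume in the remainder of the proof that $\sigma$ contains a predicate $r$ of arity
at least two. This lets us work with words over $\{0,1,*\}$. Completions of a word,
and the sum $\gamma(w)$ of a function $\gamma$ over the completions of $w$, are
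defined as before. A {\em $k$-score} for a set $W$ of words is a real function
$\gamma$ on binary words such that $w\in W\iff\gamma(w)>0$ whenever $w$ has at most
$k$ stars. Expression~(\ref{equation:Winner}) holds for such scores when $k\geq1$.

For a word $w$ of length $n$, define the piece $\bE_w$ on $[n]$ as follows. The
{\em diagonal} grounding $r(i,\dots,i)$ has value $w_i$, the grounding
$r(i,j,\dots,j)$ is true when $i<j$, and all remaining groundings of $\sigma$ are
false. Let $\cS_W$ be the $\infty$-rule that accepts the pieces isomorphic to some
$\bE_w$ with $w\in W$. The true groundings off the diagonal order the domain, so
copies of $\bE_w$ can be recognized, and $w$ recovered from them, in polynomial time.
In particular, $\cS_W\in\mathsf{P}$ if $W\in\mathsf{P}$.

\begin{Lemma}\label{lemma:Lift}
If $W$ has an $\infty$-score, then $\cS_W$ is coherent. If $g$ is a score for the
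$k$-rule $\cS_W\cap\cE_k$, then $x\mapsto g(\bE_x)$ is a $k$-score for $W$.
\end{Lemma}
\begin{proof}
The completions of $\bE_w$ are the structures $\bE_x$ where $x$ completes $w$. This
proves the second claim. For the first, let $\gamma$ be an $\infty$-score. Call a
structure {\em good} if it is isomorphic to some $\bE_x$, and give it the value
$\gamma(x)$. Give all other structures on $[n]$ the value $-H_n$, where $H_n$ exceeds
the sum of the absolute values given to the good structures on $[n]$. Copies of
$\bE_w$ are then classified correctly, and any piece with a completion that is not
good has a negative sum.

It remains to see that a piece whose completions are all good is a copy of some
$\bE_w$. Every good structure has exactly $\binom n2$ true groundings off the
diagonal. So the piece has no star off the diagonal, as required.
\end{proof}

Both of our counterexamples decide by looking at the most plausible completions,
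in the manner of ranking functions \cite{Spohn}.

\begin{Lemma}\label{lemma:Rank}
Give each binary word a sign and an integer rank. Suppose that, for every word $w$,
the completions of $w$ of highest rank all have the same sign. Then the set of words
for which this sign is positive has an $\infty$-score.
\end{Lemma}
\begin{proof}
Give a binary word of length $n$ and rank $\rho$ the value $\pm2^{n\rho}$, according
to its sign. One completion of highest rank outweighs all completions of lower rank
together, as there are fewer than $2^n$ of them.
\end{proof}

\subsection{Two missing values}

Define a set $W_0$ of words of length at least three by the following procedure.
Keep a bit $b$, initially $0$, and read all but the last two symbols. On $0$ leave
$b$ alone, on $1$ flip it, and on $*$ set it to $1$. Then accept if $b=0$ and one of
the last two symbols is $1$, or if $b=1$ and both of them are $0$. A finite automaton
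can do this.

\begin{Theorem}\label{theorem:Two}
The set $W_0$ has an $\infty$-score, so $\cS_{W_0}$ is a coherent rule in
$\mathsf{P}$. However:
\begin{enumerate}
\item Take any Bayesian network with rational tables, with $n\geq3$ binary input
variables and any further finite-valued variables, and any events $\bA,\bB$. Suppose
Expression~(\ref{equation:Accept}) agrees with $W_0$ on the words of length $n$ with
at most two stars. Then the denominators in the tables have at least $2^{n-3}-1$
bits in total.
\item The $2$-rule $\cS_{W_0}\cap\cE_2$ is not definable. This remains so if roots may
carry arbitrary real probabilities and definitions may be written in any logic.
\end{enumerate}
\end{Theorem}

The proof follows the reflected Gray code, which is also the long monotone path of
the Klee--Minty cube \cite{KleeMinty}. It forces a doubly exponential range of
weights. For comparison, the weights needed by a threshold gate on $n$ inputs are at
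worst $2^{\Theta(n\log n)}$ \cite{Hastad}.

\begin{proof}
Let $n=m+2$ with $m\geq1$; shorter words get a negative sign and rank $0$. For
$y\in\{0,1\}^m$ put $b_j=y_1\oplus\dots\oplus y_j$, and let the {\em index} of $y$ be
the number with binary digits $b_1\dots b_m$. Each $i$ with $0\leq i<2^m$ is the index
of exactly one word $y^{(i)}$. Adding one to $i$ flips a suffix of its digits, so
$y^{(i)}$ and $y^{(i+1)}$ differ in exactly one position. Give the binary words of
length $n$ the following signs and ranks:
\[
\begin{array}{c|cccc}
 & y^{(i)}00 & y^{(i)}01 & y^{(i)}10 & y^{(i)}11\\ \hline
i\mbox{ even} & (-,\ 4i+3) & (+,\ 4i+2) & (+,\ 4i+1) & (+,\ 4i)\\
i\mbox{ odd}  & (+,\ 4i)   & (-,\ 4i+1) & (-,\ 4i+2) & (-,\ 4i+3)
\end{array}
\]
The ranks are distinct. To find the completion of highest rank we first maximize the
index, which means making $b_j=1$ at every star among the first $m$ symbols. Thus the
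final bit $b$ of the procedure is the parity of the largest index. We then replace
any star among the last two symbols by $b$. The resulting sign is positive exactly
when the procedure accepts. By Lemmas~\ref{lemma:Rank} and \ref{lemma:Lift}, $W_0$
has an $\infty$-score and $\cS_{W_0}$ is coherent.

Now let $\gamma$ be any $2$-score for $W_0$ on the words of length $n$, and write
$u_i(c)=|\gamma(y^{(i)}c)|$ for $c\in\{0,1\}^2$. When two words differ in one position
and have opposite signs, the one of higher rank is the winner. So
Expression~(\ref{equation:Winner}) gives
\begin{align}
u_{i+1}(c)&\geq u_i(c) &&\mbox{for all $c$ and all $i<2^m-1$},\label{equation:Along}\\
u_i(01),\ u_i(10)&\geq u_i(00) &&\mbox{for odd $i$}.\label{equation:Copy}
\end{align}
For even $i$ the word $y^{(i)}{*}{*}$ is rejected, although all its completions
except $y^{(i)}00$ are accepted. Hence
\begin{equation}\label{equation:Add}
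u_i(00)\geq u_i(01)+u_i(10)>0\qquad\mbox{for even $i$}.
\end{equation}
For even $i<2^m-2$, apply (\ref{equation:Add}), (\ref{equation:Along}),
(\ref{equation:Copy}) and (\ref{equation:Along}) in turn:
\[
u_{i+2}(00)\geq u_{i+2}(01)+u_{i+2}(10)\geq u_{i+1}(01)+u_{i+1}(10)
\geq 2u_{i+1}(00)\geq 2u_i(00).
\]
Put $Q=2^{n-3}$ and $v_j=-\gamma(y^{(2j)}00)$ for $0\leq j<Q$. We have shown that
\begin{equation}\label{equation:Double}
v_0>0\qquad\mbox{and}\qquad v_{j+1}\geq2v_j\quad(0\leq j<Q-1).
\end{equation}

For the first claim take $\gamma(x)=\pr{\bA,\bB,x}-\pr{\neg\bA,\bB,x}$, and let
$\Delta$ be the product of the denominators of all table entries. The probability of
a full assignment is a product that uses each table entry at most once, so
$\Delta\gamma(x)$ is an integer. Therefore
$1\geq v_{Q-1}\geq2^{Q-1}v_0\geq2^{Q-1}/\Delta$, that is, $\log_2\Delta\geq Q-1$.

For the second claim, suppose a specification with $s$ root predicates defines
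$\cS_{W_0}\cap\cE_2$. Let $N$ be the number of root groundings on $[n]$, and take
$\gamma(x)=\pr{\bA,\bB,\bE_x}-\pr{\neg\bA,\bB,\bE_x}$, which is a $2$-score by
Lemma~\ref{lemma:Lift}. We count the sums of subsets of $\{v_0,\dots,v_{Q-1}\}$. (A
related bound on geometric sequences of integer combinations is used by Radzik
\cite{Radzik}.) By (\ref{equation:Double}), each $v_j$ exceeds the sum of its
predecessors, so the $2^Q$ sums are distinct.

On the other hand, an interpretation $\omega$ of the roots determines all groundings,
and the events $\bE_x$ are disjoint. So each of these sums has the form
$\sum_\omega e_\omega\pr{\omega}$ with $e_\omega\in\{-1,0,1\}$. The number
$\pr{\omega}$ depends only on how many groundings of each root are true, and so takes
at most $(N+1)^s$ values. Each value receives an integer coefficient between $-2^N$
and $2^N$. It follows that
\[
2^{n-3}=Q\leq(N+2)(N+1)^s,
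\]
which is false for large $n$ because $N$ is a polynomial in $n$.
\end{proof}

In particular, the second-order specifications of \cite{CM2018,CM2019} do not define
this rule either.

\subsection{One missing value}

With a single star, a rule can compare weights, as in
Expression~(\ref{equation:Winner}), but it cannot add them, as in
Expression~(\ref{equation:Add}). The problem becomes one of topological sorting. A
{\em succinct acyclic graph} is a relation $\to$ on binary strings that is decidable
in polynomial time, relates only strings of equal length, and has no directed cycles
or loops. A {\em potential} for it is a function $G$ with $G(u)<G(v)$ whenever
$u\to v$.

\begin{Theorem}\label{theorem:One}
If $\sigma$ is not monadic, the following are equivalent:
\begin{enumerate}
\item[(a)] every coherent $1$-rule in $\PP$ is definable;
\item[(b)] every coherent $\infty$-rule in $\mathsf{P}$ has a definable restriction
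to $\cE_1$;
\item[(c)] every succinct acyclic graph has a potential in $\GapP$;
\item[(d)] $\APP=\PSPACE$.
\end{enumerate}
\end{Theorem}

That chains of comparisons between neighbouring assignments can simulate polynomial
space is known from the study of conditional preference networks \cite{Goldsmith}.
Here the comparisons must also be acyclic everywhere and extend to a coherent rule,
and we must extract a denominator that depends only on the input length.

\begin{proof}
Clearly (a) implies (b).

\medskip\noindent
{\em (b) implies (c).} Call a string {\em even} if it has an even number of ones. By
appending a parity bit, we may suppose that both ends of every arc are even. Let
$h(u)$ be the length of a longest path ending at $u$, let $\mathrm{dist}$ denote
Hamming distance, and put $K=2m+4$. A binary word $(u,v,c)$, with $|u|=|v|=m\geq1$ and
$|c|=2$, is {\em live} in the following cases, and it then has the rank shown:
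\[
\begin{array}{c|l|l}
c & \mbox{condition} & \mbox{rank}\\ \hline
00 & u\mbox{ is even} & Kh(u)+1+\mathrm{dist}(u,v)\\
01 & u\to v & Kh(u)+m+2\\
11 & v\mbox{ is even} & Kh(v)-1-\mathrm{dist}(u,v)\\
10 & u=v\mbox{ and $v$ is even} & Kh(v)
\end{array}
\]
A live word is positive if it has an odd number of ones, and negative otherwise. All
other binary words are negative, and are ranked above all live words of their length.

We claim that one can test in polynomial time whether all completions of a word
$(u,v,c)$ are live. We also claim that in that case there is a unique completion of
highest rank, which can be found in polynomial time without knowing $h$.
\begin{itemize}
\item If $c=00$, all completions are live exactly when $u$ has no star and is even.
The highest one fills the stars of $v$ so as to disagree with $u$.
\item If $c=11$, all completions are live exactly when $v$ has no star and is even.
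The highest one fills the stars of $u$ so as to agree with $v$.
\item Otherwise $c$ can be completed to $01$ or $10$. For all completions to be live,
$u$ and $v$ must then be even in every completion, and so have no stars. This leaves
at most four completions to test. They cannot all be live when $c={*}{*}$, since
there are no loops. If $c$ has one star and both completions are live, they are
consecutive in the cyclic order $00,01,11,10,00$, and the later one has the higher
rank. For the step from $01$ to $11$ this holds because $u\to v$ gives
$Kh(v)-1-m\geq Kh(u)+m+3$. The other three steps can be read off the table.
\end{itemize}
If a word has a completion that is not live, its highest completions are all negative.
So Lemma~\ref{lemma:Rank} applies, and yields a set $W\in\mathsf{P}$ with an
$\infty$-score. By Lemma~\ref{lemma:Lift}, (b) and Theorem~\ref{theorem:Exact}, $W$
has a $1$-score $\gamma\in\GapP$.

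For an arc $u\to v$, consider the sequence
\begin{multline*}
(u,u,10),\ (u,u,00),\ \dots,\ (u,v,00),\ (u,v,01),\\
(u,v,11),\ \dots,\ (v,v,11),\ (v,v,10),
\end{multline*}
where the dots change $u$ into $v$ one bit at a time along a shortest path. All these
words are live, and consecutive ones differ in one position. The ranks increase, the
signs alternate, and both ends are positive. Expression~(\ref{equation:Winner}) gives
$\gamma(u,u,10)<\gamma(v,v,10)$. So $G(u)=\gamma(u,u,10)$ is a potential in $\GapP$.

\medskip\noindent
{\em (c) implies (d).} Let $L\in\PSPACE$. For inputs $x$ of length $n$, represent the
configurations of a deterministic machine for $L$ by strings of a polynomial length
$p(n)$. Let $c_x$ be the initial configuration, and let $\nu$ be the successor map,
which fixes halting configurations and malformed strings. With $T=2^{p(n)}$, we have
$x\in L$ if and only if $\nu^T(c_x)$ is accepting. Fix a polynomial $q\geq1$ with
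natural coefficients, and put
\[
\epsilon=2^{-q(n)},\qquad J=4/\epsilon,\qquad M=2^nJ.
\]

For each $n$ we build a graph with vertices $\pi_0,\dots,\pi_M$ and $(c,t,i,j)$, where
$c\in\{0,1\}^{p(n)}$, $-T\leq t\leq T$ and $0\leq i,j<M$. Let $e(c,i,j)$ be $j$ if $c$
is accepting, and $i$ otherwise. The arcs are $\pi_e\to\pi_{e+1}$ for $e<M$, together
with the following, for $0\leq t<T$:
\begin{align*}
\pi_{e(c,i,j)}&\to(c,-T,i,j), & (\nu(c),-t-1,i,j)&\to(c,-t,i,j),\\
(c,t,i,j)&\to(\nu(c),t+1,i,j), & (c,T,i,j)&\to\pi_{e(c,i,j)+1}.
\end{align*}
Label $\pi_e$ with the pair $(e,-T-1)$, and label $(c,t,i,j)$ with
$\bigl(e(\nu^{T-|t|}(c),i,j),\,t\bigr)$. Labels increase lexicographically along every
arc, so there are no cycles. Encode the vertices for $n$ by strings whose common length
is a strictly increasing polynomial in $n$. Together these graphs form one succinct
acyclic graph, which by (c) has a potential $G\in\GapP$.

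Write $a_e=G(\pi_e)$; these numbers depend only on $n$ and $e$. The vertex
$(c_x,0,i,j)$ lies on a path from $\pi_e$ to $\pi_{e+1}$, where $e=j$ if $x\in L$ and
$e=i$ otherwise. Thus
\begin{equation}\label{equation:Sandwich}
\begin{array}{ll}
a_i<G(c_x,0,i,j)<a_{i+1} & \mbox{if } x\notin L,\\[2pt]
a_j<G(c_x,0,i,j)<a_{j+1} & \mbox{if } x\in L.
\end{array}
\end{equation}
In particular $x\in L$ if and only if $G(c_x,0,0,1)-a_1>0$. As $L$ was arbitrary, we
already have $\PP=\PSPACE$.

To reach $\APP$, we choose two intervals that are short compared with the distance
between them. The $M$ differences $\delta_e=a_{e+1}-a_e$ are positive integers below
$2^{s(n)}$, for some polynomial $s$. Once $2^n\geq s(n)$, at least $J$ of them lie in
a common interval $[2^l,2^{l+1})$. If $i$ and $j$ are the first and last of their
indices, then $a_j-a_i\geq(J-1)2^l\geq2^{l+1}/\epsilon$. Hence
\begin{equation}\label{equation:Short}
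i<j\qquad\mbox{and}\qquad\max(\delta_i,\delta_j)\leq\epsilon\,(a_j-a_i).
\end{equation}
Let $(i_n,j_n)$ be the lexicographically first pair satisfying
(\ref{equation:Short}), or $(0,1)$ for the finitely many $n$ that have none. It can be
computed in space polynomial in $n$, so its bits are decidable in $\PSPACE=\PP$. By
the second case of Lemma~\ref{lemma:Select}, the functions
\[
U(x)=G(c_x,0,i_n,j_n)-a_{i_n},\qquad V(x)=a_{j_n}-a_{i_n}
\]
are approximable. Note that $V\geq1$ and that $V$ depends only on $n$. For large $n$,
(\ref{equation:Sandwich}) and (\ref{equation:Short}) give $|U-\chi_LV|\leq\epsilon V$.

Take approximations $U'=f_1(x)/d_1(1^n)$ and $V'=f_2(1^n)/d_2(1^n)$ with error at most
$\epsilon\leq1/2$. Then $V'\geq V/2>0$, and
\[
|U'-\chi_L(x)V'|\leq\epsilon V+2\epsilon\leq6\epsilon V'.
\]
So $f_1(x)d_2(1^n)\big/\bigl(d_1(1^n)f_2(1^n)\bigr)$ is within $6\epsilon$ of
$\chi_L(x)$, and its denominator is positive and depends only on $n$. The finitely many
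remaining lengths are handled by a table. Since $q$ was arbitrary, $L\in\APP$.

\medskip\noindent
{\em (d) implies (a).} Let $\cS$ be a coherent $1$-rule in $\PP$, with a score $g_0$.
Form a graph on the structures on $[n]$: for each piece with one star whose completions
are classified differently, draw an arc from the loser to the winner. A directed cycle
would contain an arc into an accepted structure, and would then contradict
Expression~(\ref{equation:Winner}) for $g_0$. So the graph is acyclic.

Let $h(X)\geq1$ be the number of structures from which $X$ can be reached, counting $X$
itself. It increases strictly along arcs. Put $g(X)=h(X)$ if $X$ is accepted, and
$g(X)=-h(X)$ otherwise. We check that $g$ is a strict score. On structures this is clear.
If the two completions of a piece with one star are classified alike, then $g_0$ shows
that the piece is classified in the same way, and $g(\bE)$ has the right sign. If they
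are classified differently, $g(\bE)$ is nonzero and has the sign of the winner.

The arcs are decidable in polynomial space, and so is reachability, by Savitch's
theorem. Hence the sign and the polynomially many bits of $g(X)$ are decidable in
$\PSPACE=\APP$. By the first case of Lemma~\ref{lemma:Select}, with $F(x,y)$ the signed
integer written by $y$, the score $g$ is approximable. By
Lemma~\ref{lemma:Approximable}, $\cS$ is definable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:Main}]
The first assertion and the case $k=0$ were derived after Theorem~\ref{theorem:Exact},
and monadic vocabularies are covered by Theorem~\ref{theorem:Monadic}. Let $\sigma$ be
any other vocabulary. Theorem~\ref{theorem:One} settles $k=1$. For $k\geq2$, a
specification defining $\cS_{W_0}\cap\cE_k$ would also define $\cS_{W_0}\cap\cE_2$,
contrary to Theorem~\ref{theorem:Two}.
\end{proof}

One may read the classification as follows. A machine for a coherent rule only reports
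the signs of certain sums of weights, while a specification has to supply the weights.
For a monadic vocabulary there are few weights to find. Otherwise, with one missing
value they must sort an exponentially large graph, and with two they may be too large
to write down.

Finally, recall that the definition of isomorphism in \cite{Cozman2016} asks only that
true groundings be preserved. Taken literally, it identifies a missing value with a
false one, so that an isomorphism-closed set treats $\bE$ like the completion that sets
every star to $0$. Such a closed-world rule is definable whenever it is in $\PP$. To
see this, take $f\in\GapP$ that is positive exactly on the accepted structures, and
replace it by $2f-1$ so that it never vanishes. Suppose $|f|\leq2^{p(n)}$ on $[n]$, with
$p$ a polynomial, and let $N$ be the number of groundings of $\sigma$. Multiply $f(X)$ by
$2^{p(n)+N}$ once for each false grounding of $X$. The completion with the most false
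groundings then outweighs all the others, so we have a score in $\GapP$, and
Theorem~\ref{theorem:Exact} applies. The obstacles found in this note arise only when
a missing value is allowed to mean something other than false.

\end{document}
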